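# Two Fourier models with super-exponential expected risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fourier series model of double descent, the least squares/least norm predictor is fit using $n$ random rows and $p$ random columns of the $D\times D$ discrete Fourier transform matrix. This article asks whether the expected risk stays bounded when $p/n$ is kept away from one, as it does for Gaussian features. It is shown that this fails at all ratios $n/D,\,p/D\in(0,1)$, even without noise: for every $C$, the expected risk exceeds $e^{CD}$ on a set of orders $D$ of positive lower density. For Fourier series on the Boolean cube, the expected risk is $\exp(D(\log D)^{1/2+o(1)})$ along the whole curve. The cause is a family of full-rank submatrices that are super-exponentially ill-conditioned. In contrast, Fourier submatrices with consecutive columns are known to be at worst exponentially ill-conditioned.

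## 1 Introduction

A "double descent" curve describes a predictor whose test risk rises as the number of features $p$ approaches the sample size $n$, and falls again afterwards [BHMM19]. Belkin, Hsu and Xu [BHX20] proposed two models in which to compute this curve. With Gaussian features, their formula for the expected risk is exact, and it is finite as soon as $|p-n|\ge2$. In their Fourier series model, the design is a random submatrix of the $D\times D$ discrete Fourier transform (DFT) matrix, and the risk is derived from the limiting spectral distribution of that submatrix.

A limiting distribution does not register a single tiny singular value that occurs very rarely, but the expected risk does. For Gaussian designs, the inverse Wishart law accounts for such events exactly. What do they contribute in the Fourier model? One might expect very little. The responses are noise-free, the grid keeps the sample points apart, and the familiar exponentially ill-conditioned designs are also exponentially improbable.

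In this article, we show that rare designs can overwhelm the entire curve. Keep $n/D$ and $p/D$ away from $0$ and $1$. When $D$ is the product of the first several primes, the DFT matrix has full-rank $n\times p$ submatrices whose least singular value is at most
$$\exp\left(-cD\sqrt{\log D/\log\log D}\right).$$
Any fixed exponential rate is exceeded on a set of orders of positive lower density. Every $n\times p$ design has probability at least $4^{-D}$, so one such submatrix makes the expected risk diverge. For the same model on the Boolean cube, we prove nearly matching upper and lower bounds in every large dimension: the logarithm of the expected risk is $D\sqrt{\log D}$, up to a factor $2^{O(\log^*D)}$. Here $\log^*$ is the iterated logarithm.

The construction starts from a pattern of zeros, imposed on a function and on its Fourier transform, that forces one value of the function to be a small multiple of another. On a product of $k$ groups, we make many copies of this relation hold at once and connect them in series, so that their ratios multiply. This raises the exponential rate by a factor of order $\sqrt k$.

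These results concern expectations and worst cases, and our constants make them effective only for very large $D$. They do not conflict with double descent for a typical design, which is what simulations display.

### 1.1 Related works

Theorem 3 of [BHX20] (arXiv numbering) states a finite limit for the expected risk when $n/D<p/D$ are held fixed. Its derivation applies the limit law of Farrell [Far11] to an unbounded function of the eigenvalues. Corollary 1 below shows that no finite limit exists for any $0<n/D<p/D<1$. Xu, Shen and Zhao [XSZ26] note that the design can be rank deficient, allow for noise and for $p<n$, and state an almost sure limit for the risk conditional on the design. We neither use nor contradict that statement. Xu and Shen [XS26] study the expected risk for continuously distributed sample points, where nearly coincident points produce heavy tails. That mechanism is absent on a grid.

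Exponential ill-conditioning of Fourier submatrices with consecutive rows and columns was established by Moitra [Moi15] and Barnett [Bar22]. Shah and Urschel [SU26] proved that the largest condition number among submatrices with consecutive columns is $\exp((2\mathsf G/\pi+o(1))D)$, where $\mathsf G$ is Catalan's constant. They do not treat arbitrary submatrices, and we know of no earlier super-exponential example of full rank. Alon and Vũ [AV97] constructed $n\times n$ sign matrices with inverses of size $n^{(1/2+o(1))n}$. These embed in the Walsh–Hadamard matrix of order $D=2^n$, but the resulting bound is only quasi-polynomial in $D$.

Several of our ingredients have precedents. Lemmas 1 and 3 use the tensor product interpolation ideas of Smolyak [Smo63] and Gordon [Gor71]. Concentration of Hamming weight in Kronecker products, and the use of orders with many small prime factors, appear in the non-rigidity theorems of Alman and Williams [AW17] and Dvir and Liu [DL20]. The path in Lemma 2 is a relative of the snake-in-the-box codes of Kautz [Kau58]. Lemma 4 uses the Dirac combs familiar from Donoho and Stark [DS89].

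## 2 Fourier series model

We define the model on any finite abelian group $G$ of order $D$, with character group $\hat G$. Let $F$ be the unitary matrix
$$F_{x,\xi}=D^{-1/2}\xi(x),\qquad x\in G,\ \xi\in\hat G.$$
The DFT matrix is the case $G=\mathbb Z_D$. Let $\mu:=F\beta$ for a unit vector $\beta$. Draw independent random sets $S\subseteq G$ and $T\subseteq\hat G$ in either of two ways:

1. include each element independently, with probability $n/D$ for $S$ and $p/D$ for $T$, as in [BHX20]; or
2. choose uniformly random sets of sizes exactly $n$ and $p$.

All our results hold for both. The fitted coefficients and the expected risk are
$$\hat\beta_T:=F_{S,T}^\dagger\mu_S,\qquad \hat\beta_{T^c}:=0,\qquad \mathcal R(n,p):=\mathbb E\|\beta-\hat\beta\|^2,$$
where $\dagger$ denotes the pseudoinverse. For nonempty $S$ and $T$, write $\sigma(S,T)$ for the least nonzero singular value of $F_{S,T}$. Logarithms are natural unless a base is shown.

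### 2.1 Prediction risk

We first relate the risk to the worst design. The identity below is given in [XSZ26] for isotropic random $\beta$. By symmetry, it holds for every fixed $\beta$.

**Proposition 1.** *For every unit vector $\beta$,*
$$\mathcal R(n,p)=\mathbb E\left[1-\frac2D\operatorname{rank}F_{S,T}+\frac1D\|F_{S,T}^\dagger\|_{\mathrm F}^2\right].$$
*Consequently, for any sets $S_0,T_0$ of sizes $n,p\ge1$,*
$$\frac{\sigma(S_0,T_0)^{-2}-1}{D\,4^D}\ \le\ \mathcal R(n,p)\ \le\ 1+\max_{S,T}\sigma(S,T)^{-2}.\tag{1}$$

*Proof.* The risk is a Hermitian form $\beta^*Q\beta$. The error is unchanged if $S$ is translated together with $\mu$, or $T$ together with $\beta$, and the law of $(S,T)$ is translation invariant. The first operation multiplies each $\beta_\xi$ by $\overline{\xi(x_0)}$ for some $x_0\in G$, so $Q$ is diagonal. The second shows that its diagonal is constant. Hence
$$\mathcal R=D^{-1}\operatorname{tr}Q=D^{-1}\mathbb E\|I-\Pi\|_{\mathrm F}^2,$$
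where $\Pi$ is the map $\beta\mapsto\hat\beta$. We have $\operatorname{tr}\Pi=\operatorname{rank}F_{S,T}=:r$. Since the rows of $F$ are orthonormal, $\|\Pi\|_{\mathrm F}=\|F_{S,T}^\dagger\|_{\mathrm F}$. This proves the identity.

All singular values of $F_{S,T}$ are at most one, so $r-1+\sigma^{-2}\le\|F_{S,T}^\dagger\|_{\mathrm F}^2\le D\sigma^{-2}$. The pair $(S_0,T_0)$ has probability at least $4^{-D}$, because $\rho^\rho(1-\rho)^{1-\rho}\ge1/2$ on $[0,1]$ and $\binom Dn\le2^D$. This gives (1). ∎

For the rest of Section 2.1, $G=\mathbb Z_D$.

**Theorem 1.** *Let $D=qq'M$, where $q,q',M\ge2$ are pairwise coprime. Assume that every prime power dividing $M$ is at most $M^{1/u}$, where $u\ge20$. Let $\delta\ge1/q+1/q'$. Then for all integers $n,p\in[\delta D,(1-\delta)D]$, the DFT matrix has a full-rank $n\times p$ submatrix with*
$$\sigma(S,T)\le\exp\left(-\frac{D\sqrt u}{620\,qq'}\right).$$

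The proof is in Section 2.2. We first draw the consequence for the risk.

**Corollary 1.** *Fix $\delta\in(0,1/2)$. The following bounds hold simultaneously for all integers $n,p\in[\delta D,(1-\delta)D]$.*

*(a) For every $C>0$, we have $\mathcal R(n,p)\ge e^{CD}$ on a set of integers $D$ of positive lower density. This set can be taken to consist of multiples of any prescribed integer.*

*(b) There is $c>0$, depending only on $\delta$, such that if $D$ is the product of all primes up to a sufficiently large $P$, then*
$$\mathcal R(n,p)\ge\exp\left(cD\sqrt{\log D/\log\log D}\right).$$

*Proof.* For (a), let $q\ge2/\delta$ be a multiple of the prescribed integer, and let $q':=q+1$. Fix $u$ so large that Theorem 1 and (1) give the bound. It remains to count the admissible $M$.

Dickman's theorem [Dic30] gives a constant $\varrho>0$ such that, for each fixed $j$, there are $(\varrho+o(1))x/j$ integers up to $x/j$ with no prime factor above $x^{1/(2u)}$. By inclusion–exclusion, a positive proportion of the integers $M\le x$ have no such prime factor and are coprime to $qq'$. Discard those with $M\le\sqrt x$, and those divisible by a prime power above $x^{1/(2u)}$. This removes $o(x)$ integers, since the prime powers with exponent at least two have a finite sum of reciprocals. The remaining $M$ satisfy the hypothesis of Theorem 1.

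For (b), fix distinct primes $q,q'\ge2/\delta$ and take $u:=\log M/\log P$. Chebyshev's estimate $\log D\asymp P$ gives $u\asymp\log D/\log\log D$. Apply Theorem 1 and (1). ∎

Taking multiples of a common denominator in (a), we see that $\limsup\mathcal R=\infty$ for every fixed pair of ratios $n/D,\,p/D\in(0,1)$. The designs responsible have full rank and exactly the nominal dimensions. So the divergence persists if one excludes singular designs, or conditions on $|S|=n$ and $|T|=p$.

### 2.2 Proof of Theorem 1

For a function $f$ on a finite abelian group $G$, let $\hat f:=F^*f$. A *pattern space* is a space of the form
$$V(A,B):=\{f:\operatorname{supp}f\subseteq A,\ \operatorname{supp}\hat f\subseteq B\}.$$
Requiring $f$ or $\hat f$ to vanish at further points gives another pattern space. We call $V(A,B)$ a *lever from $s$ to $t$ with ratio $\lambda$* if $0<|\lambda|<1$ and
$$\{(f(s),f(t)):f\in V(A,B)\}=\mathbb C\cdot(1,\lambda).$$
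Its *gain* is $\log(1/|\lambda|)$, and its *width* is $\max\{|A|,|B|\}$.

Every lever can be made one-dimensional by shrinking $A$. Indeed, if its dimension exceeds one, it contains some $f_0\ne0$ with $f_0(s)=f_0(t)=0$. Delete from $A$ a point where $f_0$ is nonzero. The dimension drops, and subtracting multiples of $f_0$ shows that the set of pairs $(f(s),f(t))$ is unchanged.

**Proposition 2.** *Suppose a group of order $D$ has a lever with ratio $\lambda$ and width at most $\delta D$. Then for all integers $n,p\in[\delta D,(1-\delta)D]$, there is a full-rank $n\times p$ submatrix of $F$ with $\sigma(S,T)\le|\lambda|$.*

*Proof.* The matrix $F$ is symmetric under the usual identification of $\hat G$ with $G$, so we may assume $n\le p$. We may also assume $V(A,B)=\mathbb Cw$, with $w(s)=1$ and $w(t)=\lambda$.

Let $A':=A\setminus\{t\}$. Then $V(A',B)=\{0\}$, which says that the rows of $F_{A',B^c}$ are independent. Since $|A'|\le p\le|B^c|$, there is $T\subseteq B^c$ of size $p$ such that the rows of $F_{A',T}$ are independent. Since $F_{G,T}$ has rank $p\ge n$, we can extend $A'$ to a set $S$ of $n$ independent rows.

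The function $f:=w-\lambda\mathbf 1_{\{t\}}$ is supported in $S$ and has norm at least one. As $\hat w$ vanishes on $T$, we get $\|F_{S,T}^*f_S\|=\|\hat f_T\|\le|\lambda|$. ∎

The main step is the following proposition, proved in Section 2.3. It increases the gain per group element.

**Proposition 3.** *Let $k\ge2$, $h\ge(10k)^4$ and $\epsilon>0$. Let $G=G_1\times\dots\times G_k$, where $G_i=H_i\times H_i'$ and $h\le|H_i|,|H_i'|\le h^{3/2}$. Suppose each $G_i$ has a lever from $s_i$ to $t_i$ with $s_i-t_i\in H_i$ and gain at least $\epsilon|G_i|$. Then for any nontrivial finite abelian groups $K$ and $K'$, the group $K\times K'\times G$ has a lever with*
$$\text{width}\le(|K|+|K'|)\,|G|,\qquad\text{gain}\ge\frac{\epsilon\sqrt k}{8}\,|G|.$$

**A lever on a cyclic group.** Let $m\ge100$, and let $H$ be a nontrivial subgroup of $\mathbb Z_m$. Put $\omega:=e^{2\pi\mathrm i/m}$ and $l:=\lfloor m/12\rfloor$. The polynomials of degree at most $l$ in $\omega^x$ that vanish at $x=1,\dots,l$ form a pattern space, spanned by
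$$w(x):=\prod_{j=1}^l(\omega^x-\omega^j).$$
The point $s:=\lfloor|H|/2\rfloor\,m/|H|$ lies in $H$ and in $[m/3,m/2]$. Each factor of $w(s)$ has modulus at least $\sqrt2$. Each factor of $w(0)$ is nonzero and has modulus at most $\pi/6$. So we have a lever from $s$ to $0$ with gain at least $l\log2\ge m/20$.

**Splitting the order.** Let $y:=M^{1/u}$ and $k:=\lfloor u/10\rfloor\ge u/15$. The integer $M$ is a product of powers of distinct primes, each at most $y$. There are at least $u$ of them, so $y\ge u\ge10k$.

Distribute these prime powers among $2k$ bins, always adding the next one to a bin whose product is least. The ratio of the largest product to the smallest never exceeds $y$. If $h$ is the smallest product at the end, then $(hy)^{2k}\ge M\ge y^{10k}$. Hence $h\ge y^4\ge(10k)^4$, and every product is at most $hy\le h^{3/2}$.

Pair up the bins. By the Chinese remainder theorem and the previous paragraph, $\mathbb Z_M$ satisfies the hypotheses of Proposition 3 with $\epsilon=1/20$. Taking $K=\mathbb Z_q$ and $K'=\mathbb Z_{q'}$ gives a lever on $\mathbb Z_D$ with width at most $\delta D$ and gain at least $M\sqrt k/160\ge M\sqrt u/620$. Proposition 2 finishes the proof. ∎

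### 2.3 Levers in series

We now prove Proposition 3. Let $\lambda_i$ be the ratio of the given lever on $G_i$. Write $G_{-i}:=\prod_{j\ne i}G_j$, and write points of $G$ as $(x_i,y)$ with $x_i\in G_i$ and $y\in G_{-i}$. By a *pair* we mean two points $(s_i,y)$ and $(t_i,y)$ such that $y_j\notin\{s_j,t_j\}$ for all $j\ne i$. Distinct pairs are disjoint.

The first lemma places independent copies of the given levers on many pairs at once. Its proof is in Appendix A.

**Lemma 1.** *There are functions $\tau_j:G_j\setminus\{s_j,t_j\}\to\{0,2\}$ with the following property. Define the level of the pair $(s_i,y),(t_i,y)$ to be $1+\sum_{j\ne i}\tau_j(y_j)$. For every $r$, there is a pattern space $U_r$ on $G$ whose restriction to the union of the pairs of level $r$ consists of exactly the functions $g$ that satisfy $g(t_i,y)=\lambda_i\,g(s_i,y)$ on each of these pairs.*

We will join the pairs by lines. A *line* is a coset in $G$ of one of the $2k$ factors $H_1,H_1',\dots,H_k,H_k'$. Given an element $o_H$ of each factor $H$, let $\Omega:=\prod_H(H\setminus\{o_H\})$. The next lemma is proved in Appendix B.

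**Lemma 2.** *There are elements $o_H$, sets $\Gamma_j\subseteq G_j\setminus\{s_j,t_j\}$ with $|\Gamma_j|\ge(1-\frac1{2k})|G_j|$, and distinct points $z_0,\dots,z_N\in\Omega$ such that:*

1. *for $1\le\nu\le N$, the points $z_{\nu-1}$ and $z_\nu$ lie on a line $L_\nu$ that contains no other point of the sequence;*
2. *for every $i$ and every $y\in\Gamma_{-i}:=\prod_{j\ne i}\Gamma_j$, some step $z_{\nu-1}\to z_\nu$ with $1<\nu<N$ goes from $(s_i,y)$ to $(t_i,y)$.*

The last two lemmas show that the joining can be done with zero patterns alone.

**Lemma 3.** *For any family of lines that meet $\Omega$, the span of their indicator functions is a pattern space.*

*Proof.* Each such line has exactly one point outside $\Omega$, which we call its foot. A foot has exactly one coordinate of the form $o_H$, so distinct lines have distinct feet. Let $A$ consist of $\Omega$ and the feet of the given lines. Let $B$ be the set of characters that are trivial on at least one factor. The indicators lie in $V(A,B)$.

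Conversely, let $f\in V(A,B)$. After subtracting a combination of the indicators, we may assume that $f$ is supported in $\Omega$. Let $(P_Hf)(x)$ be the value of $f$ at $x$ with its $H$-coordinate replaced by $o_H$. These operators commute. The product $\prod_H(I-P_H)$ fixes $f$ and annihilates every character in $B$. Hence $f=0$. ∎

**Lemma 4.** *Let $U$ and $W$ be pattern spaces on $G$, and let $Z\subseteq G$. The functions*
$$f(a,b,x)=\mathbf 1\{a=0\}\,v(x)-\mathbf 1\{b=0\}\,g(x)\tag{2}$$
*with $v\in W$, $g\in U$ and $v=g$ on $Z$ form a pattern space $V(A,B)$ on $K\times K'\times G$, with $|A|,|B|\le(|K|+|K'|)|G|$.*

*Proof.* First require that $f$ vanish whenever $a\ne0$ and $b\ne0$, and that $\hat f$ be supported on characters trivial on $K$ or on $K'$. Both allowed supports have size at most $(|K|+|K'|)|G|$. The second requirement says that $f=f_1(a,x)+f_2(b,x)$. The first then says that, for each $x$, $f_1$ and $-f_2$ take one common value for all $a\ne0$ and $b\ne0$. Together they describe exactly the functions (2) with $v$ and $g$ arbitrary.

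Fix nonzero $a_0\in K$ and $b_0\in K'$, and nontrivial characters $\chi$ of $K$ and $\chi'$ of $K'$. Then
$$f(0,b_0,x)=v(x),\qquad f(a_0,0,x)=-g(x),\qquad f(0,0,x)=v(x)-g(x).$$
Also, $\hat f(\chi,1,\xi)$ and $\hat f(1,\chi',\xi)$ are nonzero constant multiples of $\hat v(\xi)$ and $\hat g(\xi)$, respectively. So each remaining condition on $v$ and $g$ is the vanishing of one value of $f$ or $\hat f$. ∎

**Choosing a level.** Give weight $\log(1/|\lambda_i|)$ to each step $(s_i,y)\to(t_i,y)$ with $y\in\Gamma_{-i}$. For a fixed $i$, these steps have total weight at least $\epsilon|G_i||\Gamma_{-i}|\ge\epsilon|G|/2$.

Let $\bar\tau$ be the sum over all $j$ of the mean of $\tau_j$ on $\Gamma_j$. If $y$ is uniform in $\Gamma_{-i}$, the level of the corresponding pair has variance at most $k-1$ and mean within $1$ of $\bar\tau$. Its mean squared distance from $\bar\tau$ is therefore at most $k$. By Markov's inequality, at least three quarters of the weight lies on levels within $2\sqrt k$ of $\bar\tau$. Levels are odd, so there are at most $2\sqrt k+1\le3\sqrt k$ such levels. Summing over $i$, we find a level $r$ that carries weight at least
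$$\frac1{3\sqrt k}\cdot\frac34\cdot\frac{k\epsilon|G|}2=\frac{\epsilon\sqrt k}8|G|.\tag{3}$$
Call the weighted steps of this level *active*, and call all other steps of the path *passive*. The first and last steps are passive. No two active steps are adjacent, since distinct pairs are disjoint.

**Multiplying the ratios.** Let $Z$ be the set of endpoints of active steps. Let $W$ consist of the functions
$$v=\sum_{\nu\text{ passive}}c_\nu\mathbf 1_{L_\nu}$$
that vanish on $\{z_1,\dots,z_{N-1}\}\setminus Z$. This is a pattern space by Lemma 3. Apply Lemma 4 to $U_r$, $W$ and $Z$.

Set $c_\nu:=0$ for active $\nu$ and for $\nu\in\{0,N+1\}$. The first part of Lemma 2 gives $v(z_\nu)=c_\nu+c_{\nu+1}$. So $v$ lies in $W$ exactly when
$$c_{\nu+1}=-c_\nu\quad\text{whenever steps $\nu$ and $\nu+1$ are both passive}.$$
By Lemma 1, $v$ agrees on $Z$ with some $g\in U_r$ exactly when
$$c_{\nu+1}=\lambda_i\,c_{\nu-1}\quad\text{whenever step $\nu$ is an active step }(s_i,y)\to(t_i,y).$$
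These equations leave $c_1$ free and determine the other coefficients. In particular $c_N=\lambda c_1$, where $\lambda$ is, up to sign, the product of the ratios of all active steps. Since $v(z_0)=c_1$ and $v(z_N)=c_N$, the space from Lemma 4 is a lever from $(0,b_0,z_0)$ to $(0,b_0,z_N)$ with ratio $\lambda$. Its gain is at least (3). This proves Proposition 3. ∎

## 3 Walsh series model

We now take $G=\mathbb Z_2^d$ and $D=2^d$. The features are parity functions on the Boolean cube, and $F$ is the normalized Walsh–Hadamard matrix. In this model the construction can be iterated, and integrality shows that the outcome is nearly optimal.

**Upper bound.** We use the classical diagonal form of the Hadamard matrix over the integers. Taking Kronecker powers of
$$\begin{pmatrix}1&1\\1&-1\end{pmatrix}=\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&0\\0&-2\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}$$
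gives $\sqrt D\,F=L\Delta L^{\mathsf T}$. Here $L$ has integer entries, and $\Delta$ is diagonal with entries $(-2)^{|x|}$, where $|x|$ is the Hamming weight.

Let $J$ consist of $r$ points of least weight. By the Cauchy–Binet formula, every $r\times r$ minor of $\sqrt D\,F$ is an integer multiple of $2^{\sum_{x\in J}|x|}$. Moreover,
$$\sum_{x\in J}\left(\frac d2-|x|\right)\le\frac12\sum_{x\in G}\left|\frac d2-|x|\right|\le\frac{D\sqrt d}4,$$
because the weight of a uniform point is symmetric about $d/2$ and has variance $d/4$. So every nonzero minor of $F$ has modulus at least $2^{-D\sqrt d/4}$.

If $F_{S,T}$ has rank $r$, choose an invertible $r\times r$ submatrix of it. By interlacing, $\sigma(S,T)$ is at least the least singular value of this submatrix. That in turn is at least the modulus of its determinant, since no singular value exceeds one. Therefore
$$\sigma(S,T)\ge2^{-D\sqrt d/4}\quad\text{for all nonempty }S,T.\tag{4}$$

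**Lower bound.** For $d\ge3$, let $\eta(d)$ be the largest gain of a lever on $\mathbb Z_2^d$, divided by $2^d\sqrt d$. To see that levers exist, regard the coordinates as real numbers in $\{0,1\}$. The affine functions of $x_1,x_2,x_3$ that vanish at the unit vectors $e_1,e_2,e_3$ form a pattern space, spanned by $x_1+x_2+x_3-1$. It is a lever from $e_1+e_2+e_3$ to $0$ with ratio $-1/2$. Thus $\eta(d)>0$.

Fix an integer $b\ge1$, and put
$$\ell:=\lceil10\log_2d\rceil,\qquad k:=\lfloor(d-2b)/\ell\rfloor,\qquad h:=2^{\lfloor\ell/2\rfloor}.$$
For large $d$ we have $k\ge\ell$, $k\ell\ge d/4$ and $h\ge d^5/2\ge(10k)^4$. Since $k\ge\ell$, we can write $d-2b=d_1+\dots+d_k$ with each $d_i\in\{\ell,\ell+1\}$.

Take a lever of largest gain on $G_i:=\mathbb Z_2^{d_i}$, from $s_i$ to $t_i$. Let $H_i$ be a subspace of dimension $\lfloor d_i/2\rfloor$ containing $s_i-t_i$, and let $H_i'$ be a complement. Both have order $h$ or $2h$. Apply Proposition 3 with $K=K'=\mathbb Z_2^b$ and $\epsilon=\sqrt\ell\,\min\{\eta(\ell),\eta(\ell+1)\}$. We obtain a lever on $\mathbb Z_2^d$ with
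$$\text{width}\le2^{1-b}D,\qquad\text{gain}\ge\frac{D\sqrt d}{16\cdot4^b}\min\{\eta(\ell),\eta(\ell+1)\}.\tag{5}$$

With $b=1$, this gives $\eta(d)\ge\frac1{64}\min\{\eta(\ell),\eta(\ell+1)\}$ for all $d$ above an absolute constant. Each application replaces $d$ by a number at most $10\log_2d+2$, so $O(\log^*d)$ applications bring it below that constant. Hence $\eta(d)\ge2^{-O(\log^*d)}$.

Given $\delta$, use (5) once more with $2^{1-b}\le\delta$, and apply Proposition 2. The resulting gain is at least $2^{-O(\log^*d)}D\sqrt d$. This grows faster than $D$, so it absorbs the factor $D\,4^D$ in (1). Together with (4) and the upper bound in (1), we have proved the following.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there is $C>1$ such that the following holds for all large $d$. Let $G=\mathbb Z_2^d$ and $D=2^d$, and let $n,p\in[\delta D,(1-\delta)D]$ be integers. Let $\sigma_*$ be the minimum of $\sigma(S,T)$ over all full-rank $n\times p$ submatrices of $F$. Then*
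$$\frac{D\sqrt d}{C^{\log^*d}}\le\log\frac1{\sigma_*}\le\frac{\log2}4D\sqrt d,\qquad\frac{D\sqrt d}{C^{\log^*d}}\le\log\mathcal R(n,p)\le D\sqrt d.$$

In particular, $\mathcal R(n,p)=\exp(D(\log D)^{1/2+o(1)})$ for every unit vector $\beta$. The same estimate holds for $p<n$, for $p=n$ and for $p>n$.

## 4 Discussion

With Gaussian features, the expected risk is infinite for only three values of $p$. With Fourier features it is finite for each $D$, but it can grow faster than every exponential at all ratios at once. Asymptotic double descent formulas for these models should therefore be read as statements about typical designs, or about stabilized predictors. For example, a ridge penalty $\kappa>0$ forces $\|\hat\beta\|\le1/(2\sqrt\kappa)$. Exponentially rare events are then negligible, even if $\kappa$ is polynomially small.

The results also give a new contrast between random and deliberate feature selection. If $T$ consists of consecutive frequencies, the bound of [SU26] keeps the risk below $e^{O(D)}$ for every sample $S$. For the orders in Corollary 1(b), the *average* over random features is larger than this worst case.

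Two questions remain open. First, our construction needs many coprime factors, so it says nothing about cyclic groups of prime or prime power order. Prime orders may behave differently, since they have no nontrivial proper subgroups from which to build lines. Second, we do not know whether the factor $C^{\log^*d}$ in Theorem 2 can be replaced by a constant.

## Appendix A. Proof of Lemma 1

**One factor.** We work on $G_i$ and drop the index $i$. Take the lever to be one-dimensional, $V(A,B)=\mathbb Cw$. The matrix $F_{A^c,B}$ has kernel spanned by $\hat w$, so it contains an invertible submatrix $F_{X^0,Y^0}$ of order $|B|-1$. The kernel of $F_{X^0,B}$ is also spanned by $\hat w$.

Let $X^1:=\{s,t\}\subseteq A$. Since $w(s)\ne0$, the columns of $F_{X^0\cup X^1,B}$ are independent. The $|B|+1$ rows of $F$ indexed by $X^0\cup X^1$ are independent, so there is a character $\phi\notin B$ for which $F_{X^0\cup X^1,\,B\cup\{\phi\}}$ is invertible. Let $Y^1:=(B\setminus Y^0)\cup\{\phi\}$, and let $X^2$ and $Y^2$ consist of the remaining points and characters. Then $|X^a|=|Y^a|$, and
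$$F_{X^0\cup\dots\cup X^a,\ Y^0\cup\dots\cup Y^a}\text{ is invertible for }a=0,1,2.\tag{6}$$

Let $E^a$ be the space of functions $f$ such that $f$ vanishes on $X^b$ for all $b<a$, and $\hat f$ vanishes on $Y^b$ for all $b>a$. These spaces have four properties.

- Restriction to $X^a$ is a bijection from $E^a$ to $\mathbb C^{X^a}$, by (6).
- The map $f\mapsto\hat f|_{Y^a}$ is a bijection from $E^a$ to $\mathbb C^{Y^a}$. It is injective by (6) for $a-1$ (trivially so for $a=0$), and the dimensions agree.
- The space of all functions is $E^0\oplus E^1\oplus E^2$. This follows by restricting successively to $X^0$, $X^1$ and $X^2$.
- The functions $f\in E^1$ with $\hat f(\phi)=0$ are the multiples of $w$, since they correspond to the kernel of $F_{X^0,B}$.

Define $\tau$ to be $0$ on $X^0$ and $2$ on $X^2$.

**The product.** For $\alpha\in\{0,1,2\}^k$, put $|\alpha|:=\sum_i\alpha_i$ and
$$X^\alpha:=\prod_iX_i^{\alpha_i},\qquad Y^\alpha:=\prod_iY_i^{\alpha_i},\qquad E^\alpha:=\bigotimes_iE_i^{\alpha_i}.$$
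Every function on $G$ decomposes uniquely as $g=\sum_\alpha g_\alpha$ with $g_\alpha\in E^\alpha$. The component $g_\alpha$ vanishes on $X^{\alpha'}$ unless $\alpha'\ge\alpha$ coordinatewise. Its transform vanishes on $Y^{\alpha'}$ unless $\alpha'\le\alpha$. The maps $g_\alpha\mapsto g_\alpha|_{X^\alpha}$ and $g_\alpha\mapsto\hat g_\alpha|_{Y^\alpha}$ are tensor products of bijections, hence bijections.

Let $U_r$ be the pattern space defined by three conditions:

1. $g$ vanishes on $X^\alpha$ whenever $|\alpha|<r$;
2. $\hat g$ vanishes on $Y^\alpha$ whenever $|\alpha|>r$;
3. if $|\alpha|=r$, then $\hat g$ vanishes at every $\xi\in Y^\alpha$ that has $\xi_i=\phi_i$ for some $i$.

Suppose $g\ne0$ satisfies the first two conditions. Among its nonzero components, take $g_\alpha$ with $|\alpha|$ least. Then $g|_{X^\alpha}=g_\alpha|_{X^\alpha}\ne0$, so $|\alpha|\ge r$. Taking instead $|\alpha|$ greatest and restricting $\hat g$ to $Y^\alpha$ gives $|\alpha|\le r$. Conversely, every $E^\alpha$ with $|\alpha|=r$ satisfies both conditions. So the first two conditions describe exactly $\bigoplus_{|\alpha|=r}E^\alpha$.

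For $g$ in this space and $|\alpha|=r$, we have $g=g_\alpha$ on $X^\alpha$ and $\hat g=\hat g_\alpha$ on $Y^\alpha$. The third condition therefore acts on each component separately. It replaces every tensor factor $E_i^1$ by $\mathbb Cw_i$.

The union of the pairs of level $r$ is the union of the cells $X^\alpha$ with $|\alpha|=r$ and exactly one coordinate $\alpha_i$ equal to $1$. The restrictions of $g\in U_r$ to different cells can be chosen independently. On one such cell they range over
$$\mathbb C\,w_i|_{\{s_i,t_i\}}\otimes\bigotimes_{j\ne i}\mathbb C^{X_j^{\alpha_j}}.$$
These are exactly the functions on the cell with $g(t_i,y)=\lambda_i\,g(s_i,y)$ for all $y$. ∎

## Appendix B. Proof of Lemma 2

The path has $k$ stages. Stage $i$ visits each fiber $G_i\times\{y\}$ with $y\in\Gamma_{-i}$ once, and takes the step $(s_i,y)\to(t_i,y)$ there.

**Reserved coordinates.** For each $i$, write $s_i=(a^+,b^*)$ and $t_i=(a^-,b^*)$ in $H_i\times H_i'$, suppressing the dependence on $i$. Choose $o_{H_i}\notin\{a^+,a^-\}$. Choose $o_{H_i'}$ and $b_i^\circ$ in $H_i'$, distinct from each other and from $b^*$. Let $R_i\subseteq H_i\setminus\{o_{H_i}\}$ be a set of size $\lfloor|H_i|/(4k)\rfloor$ containing $a^+$ and $a^-$. Put
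$$\Gamma_i:=\big(H_i\setminus(R_i\cup\{o_{H_i}\})\big)\times\big(H_i'\setminus\{o_{H_i'}\}\big).$$
Then $s_i,t_i\notin\Gamma_i$, and $|\Gamma_i|/|G_i|\ge1-\frac1{4k}-\frac2h\ge1-\frac1{2k}$. Call a point of $G$ *$i$-marked* if its $H_i$-coordinate lies in $R_i$.

Choose *junctions* $J^0,\dots,J^k\in\prod_j\Gamma_j$ such that, for each $j$, the components $J_j^0,\dots,J_j^k$ are distinct and all have $H_j'$-coordinate $b_j^\circ$. Stage $i$ will run from $J^{i-1}$ to $J^i$.

**Ordering the fibers.** In a product of finite sets, each of size at least three, any two distinct points are the ends of an enumeration in which consecutive points differ in exactly one coordinate. This is clear for a single set. In general, slice along a coordinate in which the two points differ, and order the slices so that the first and last contain the two points. In the product of the other sets, choose a sequence $x_0,x_1,\dots$ with one more term than there are slices. Let its ends be the projections of the two points, and let its consecutive terms be distinct. By induction, traverse the $j$th slice from $x_{j-1}$ to $x_j$.

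Now fix $i$. Enumerate $\Gamma_{-i}$, a product of $2k-2$ sets, in this way as $y_1,\dots,y_m$, with $y_1=J^{i-1}_{-i}$ and $y_m=J^i_{-i}$. For $\nu<m$, let $\Lambda_\nu$ be the line of $G_{-i}$ through $y_\nu$ and $y_{\nu+1}$.

**Choosing where to change fibers.** Say that distinct indices $\nu,\nu'\in\{1,\dots,m-1\}$ *conflict* if $\Lambda_\nu$ contains $y_{\nu'}$ or $y_{\nu'+1}$, or if $\Lambda_{\nu'}$ contains $y_\nu$ or $y_{\nu+1}$. For a given $\nu$, the first alternative holds for at most $2h^{3/2}$ indices $\nu'$. In the second, $y_{\nu'}$ lies on one of at most $4k-4$ lines through $y_\nu$ or $y_{\nu+1}$. So $\nu$ has fewer than $4kh^{3/2}$ conflicts.

We choose points $\pi_\nu=(a_\nu,b_\nu)\in G_i$ for $0\le\nu\le m$. Let $\pi_0:=J_i^{i-1}$ and $\pi_m:=J_i^i$. For $\nu=1,\dots,m-1$ in turn, take
$$a_\nu\in R_i\setminus\{a^+,a^-\},\qquad b_\nu\in H_i'\setminus\{o_{H_i'},\,b^*,\,b_i^\circ,\,b_{\nu-1}\},$$
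with $\pi_\nu\ne\pi_{\nu'}$ for every earlier conflicting index $\nu'$. This is possible because $h\ge(10k)^4$, so the number of candidates is at least
$$\left(\frac h{4k}-3\right)(h-4)\ge\frac{h^2}{8k}>4kh^{3/2}.$$

**The path.** In the fiber over $y_\nu$, visit the six points
$$\pi_{\nu-1}\to(a^+,b_{\nu-1})\to(a^+,b^*)\to(a^-,b^*)\to(a^-,b_\nu)\to\pi_\nu.\tag{7}$$
If $\nu<m$, continue with the step $(\pi_\nu,y_\nu)\to(\pi_\nu,y_{\nu+1})$. This defines stage $i$, and we concatenate the stages. All points lie in $\Omega$. The middle step of (7) gives the second assertion of the lemma.

The elements $b_{\nu-1},b^*,b_\nu$ are distinct, and $a_{\nu-1},a_\nu\notin\{a^+,a^-\}$. Hence the six points in (7) are distinct, and each of the five lines used there contains exactly two of them. The junctions are unmarked. Every other point of stage $i$ is $i$-marked, and is not $j$-marked for any $j\ne i$. So all points of the path are distinct.

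**Lines within a fiber.** Consider a line used in (7) during stage $i$. None of its points is $j$-marked for $j\ne i$. Apart from the six points of (7), the only path points it could contain are therefore junctions. The two lines with $H_i$-coordinate fixed at $a^+$ or $a^-$ consist of $i$-marked points, so they contain no junction. Each of the other three lines has a fixed $H_i'$-coordinate, and can contain a junction only if that coordinate is $b_i^\circ$. This occurs only in the fibers over $y_1$ and $y_m$. Each of these two fibers contains exactly one junction, and it is among that fiber's six points.

**Lines between fibers.** The line $\{\pi_\nu\}\times\Lambda_\nu$ consists of $i$-marked points whose $H_i$-coordinate is neither $a^+$ nor $a^-$. A path point on it must therefore be $(\pi_{\nu'},y_{\nu'})$ or $(\pi_{\nu'},y_{\nu'+1})$ from stage $i$, with $1\le\nu'<m$ and $\pi_{\nu'}=\pi_\nu$. If $\nu'\ne\nu$, then the two indices conflict, contrary to the choice of these points. So the line contains only the two endpoints of its own step. This proves the first assertion of the lemma. ∎
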